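# STABILITY OF THE GRADIENT CHARACTERISATION OF QUASICONVEX FUNCTIONS

Claude

*Autonomous unpublished manuscript*

In this paper we prove that if the gradient of a $W^{1,1}$ function on a bounded convex domain of $\mathbb R^n$ is quasimonotone up to an integrable error, then the $L^1$ distance from the function to the quasiconvex functions is at most a constant, depending only on $n$, times the integral of the error. The hypothesis involves only pairs of points.

## 1. INTRODUCTION

Luc [15] proved that a lower semicontinuous function $f$ on a Banach space is quasiconvex if and only if its Clarke–Rockafellar subdifferential is quasimonotone, that is,
$$\min\{\langle x^*,y-x\rangle,\langle y^*,x-y\rangle\}\leqslant 0\qquad\text{for all } x^*\in\partial f(x),\ y^*\in\partial f(y).$$
Earlier versions for differentiable and for Lipschitz functions are in [14, 8], and other subdifferentials are treated in [2]. These results give no information when the inequality holds only approximately, or fails on a small set. For convexity there is an approximate theory, which concerns decompositions of approximately convex functions [12, 17] and approximate monotonicity of their subdifferentials [1, 13]. As far as we know, no linear integral estimate has been obtained for Luc's inequality.

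Our purpose is to prove such an estimate. Let $\Omega\subset\mathbb R^n$ be bounded, open and convex, and let $f\in W^{1,1}(\Omega)$. Suppose that a nonnegative $e\in L^1(\Omega)$ satisfies
$$\min\{\langle\nabla f(x),y-x\rangle-e(x),\ \langle\nabla f(y),x-y\rangle-e(y)\}\leqslant0$$
for all $x,y$ outside a null set. We show in Theorem 5.1 that
$$\inf_{g\text{ quasiconvex}}\int_\Omega|f-g|\leqslant C(n)\int_\Omega e.$$
In particular, the left side is at most $C(n)\operatorname{diam}\Omega\int_\Omega\|\nabla f-F\|$ for every measurable quasimonotone map $F$. This is a Poincaré inequality in which the constants are replaced by the quasiconvex functions. It is of the same nature as the rigidity estimate of [11] and the directed Poincaré inequality of [10], although the methods are different. Unlike Luc's theorem, it is a finite dimensional result.

Two difficulties have to be overcome. First, the map $F$ does not supply a candidate for $g$. Cyclically quasimonotone maps have quasiconvex potentials [7], but maps which are merely quasimonotone need not. Secondly, it is not enough to approximate each level set of $f$ by a convex set, since the approximating sets must be nested. We construct them by cutting caps off a convex body, and we use pairs of points on different levels to show that a cut made for one level does little harm to the lower ones.

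In Section 2 we define quasimonotonicity with an error and derive two estimates for a level set. Section 3 introduces cuts and shows that a convex body without cuts lies almost entirely on one side of the level. In Section 4 we approximate finitely many level sets by nested convex sets. Section 5 contains the main theorem, two corollaries, and examples which show its limits.

## 2. QUASIMONOTONICITY WITH AN ERROR

We write $|A|$ for Lebesgue measure and $\|\cdot\|$ for the Euclidean norm. A convex body is a compact convex set with nonempty interior. The letter $C$ denotes constants depending only on $n$.

DEFINITION 2.1: Let $F$ be a map from $X\subseteq\mathbb R^n$ to $\mathbb R^n$ and $e$ a nonnegative function on $X$. We say that $y$ *sees* $x$ if $\langle F(y),x-y\rangle>e(y)$. The map $F$ is *quasimonotone with error $e$* if no two points of $X$ see each other.

For $e=0$ this is the definition of [15]. If $F$ is within distance $r(x)$ of a quasimonotone map at each $x$, then it is quasimonotone with error $r\operatorname{diam}X$. Even for $e=0$ there is no integrability in the definition. For instance, $F(x)=(-x_2,x_1,1)$ is monotone on $\mathbb R^3$, but $\langle F,\operatorname{curl}F\rangle=2$, so it is not orthogonal to any surface.

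Until the end of Section 4 we assume that $n\geqslant2$, that $X$ is a convex body, that $f\in C^\infty(\mathbb R^n)$, and that $\nabla f$ is quasimonotone on $X$ with a Borel error $e$. For a level $t$ put
$$T_t=\{x\in X:f(x)\leqslant t\},\qquad S_t=X\setminus T_t,\qquad \Sigma_t=\{x\in X:f(x)=t\}.$$
If $\nabla f\ne0$ on $\Sigma_t$, define a measure by
$$\beta_t(G)=\int_{G\cap\Sigma_t}\frac{e}{\|\nabla f\|}\,d\mathcal H^{n-1}.$$
We call $t$ *admissible* if in addition $\beta_t(X)<\infty$. All levels below are admissible, and we omit the index when there is only one.

For a point $a$, a Borel set $G$ and $\lambda\geqslant1$, let $N_t(a,G,\lambda)$ be the set of points $z=a+\rho(p-a)$ with
$$p\in G\cap\Sigma_t,\qquad 0\leqslant\rho\leqslant\lambda,\qquad |\langle\nabla f(p),z-p\rangle|\leqslant\lambda e(p).$$
This set, and the similar sets used later, are analytic or coanalytic, hence measurable.

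LEMMA 2.2.

(a) *One has $|N(a,G,\lambda)|\leqslant2\lambda^n\beta(G)$.*

(b) *If $x,x'\in T$ and $z\in S\cap[x,x']$, then $z\in N(x,[x,x'],1)\cup N(x',[x,x'],1)$.*

PROOF: Put $j(p)=|\langle\nabla f(p),p-a\rangle|/\|\nabla f(p)\|$. The map $(p,\rho)\mapsto a+\rho(p-a)$ on $\Sigma\times[0,\lambda]$ has Jacobian $\rho^{n-1}j(p)\leqslant\lambda^{n-1}j(p)$. The constraint in the definition of $N$ reads $|\rho-1|\,j(p)\leqslant\lambda e(p)/\|\nabla f(p)\|$. The area formula [9] now gives (a).

For (b), let $p,p'\in\Sigma$ be the endpoints of the component of $S\cap[x,x']$ which contains $z$, with $z\in[x,p]$. One of them does not see the other, and by symmetry we may assume that $p$ does not see $p'$. Since $f>t$ between them,
$$0\leqslant\langle\nabla f(p),z-p\rangle\leqslant\langle\nabla f(p),p'-p\rangle\leqslant e(p).$$
Hence $z\in N(x,[x,x'],1)$. □

The next lemma is an approximate separation theorem. Its proof uses random simplices, which were employed to measure convexity in [3].

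LEMMA 2.3. *For every $\eta\in(0,1)$ there is $\varepsilon_0(\eta)>0$, depending only on $n$ and $\eta$, with the following property. Let $U\subseteq X$ be a convex body with $m=|T\cap U|>0$ and $\beta(U)\leqslant\varepsilon_0(\eta)m$. Then every $z\in S\cap U$, outside a set of measure at most $\eta m$, lies on the boundary of a closed half-space $H$ with $|T\cap U\cap H|\leqslant\eta m$.*

PROOF: Let $\xi_0,\xi_1,\dots$ be independent and uniformly distributed in $T\cap U$, and let $\Delta$ be the simplex with vertices $\xi_0,\dots,\xi_n$. Denote by $Z$ the set of $z\in S\cap U$ for which no such half-space exists.

Fix $z\in Z$ and $k>n$. If $z\notin\operatorname{conv}\{\xi_1,\dots,\xi_k\}$, then almost surely the cone generated by the vectors $\xi_i-z$ has a facet. So $n-1$ of the points span with $z$ a hyperplane which has all the others on one side. This has probability at most $2\binom k{n-1}(1-\eta)^{k-n+1}$, which is below $1/2$ for a suitable $k=k(n,\eta)$. By Carathéodory's theorem,
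$$\mathbb P(z\in\Delta)\geqslant2c,\qquad\text{where } c=\tfrac14\tbinom k{n+1}^{-1}.\tag{1}$$

A uniformly distributed point of $\Delta$ can be generated as $\zeta_n$, where
$$\zeta_0=\xi_0,\qquad \zeta_i=(1-r_i)\zeta_{i-1}+r_i\xi_i.$$
Here the $r_i$ are independent of each other and of the vertices, and $r_i$ has density $i(1-r)^{i-1}$ on $[0,1]$. For $0<\tau<1/2$, all $r_i$ lie in $[\tau,1-\tau]$ except with probability at most $2n^2\tau$. Fix such values. Then each $\zeta_i$ has density at most $\tau^{-n}/m$. Conditionally on $\zeta_{i-1}$, or on $\xi_i$, the point $\zeta_i$ has density at most $\tau^{-2n}/m$.

If $\zeta_n\in S$, then $\zeta_{i-1}\in T$ and $\zeta_i\in S$ for some $i$. By Lemma 2.2(b), $\zeta_i$ belongs to $N(\zeta_{i-1},U,1)$ or to $N(\xi_i,U,1)$. Lemma 2.2(a) therefore gives
$$\mathbb E\,\frac{|S\cap\Delta|}{|\Delta|}=\mathbb P(\zeta_n\in S)\leqslant2n^2\tau+4n\tau^{-2n}\varepsilon_0.$$
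Put $\gamma=\eta c/2$, and choose $\tau$ and then $\varepsilon_0$ so that the right side is at most $\gamma^2$. With probability at least $1-\gamma$ we have $|S\cap\Delta|\leqslant\gamma|\Delta|$. On this event $|\Delta|\leqslant2|T\cap\Delta|\leqslant2m$, so $|S\cap\Delta|\leqslant2\gamma m$. By (1), each $z\in Z$ has probability at least $c$ of lying in $\Delta$ while this event occurs. Integrating over $z$, we obtain $c|Z|\leqslant2\gamma m=\eta cm$. □

## 3. CUTS OF A CONVEX BODY

We use a constant $\Lambda\geqslant16$, depending only on $n$, whose value is fixed in the proof of Proposition 3.5. Put
$$\kappa=\frac1{10\Lambda},\qquad\varepsilon=\frac{\kappa^n}6.$$
Throughout this section $K\subseteq X$ is a convex body.

DEFINITION 3.1: An affine function $\psi$ with $\max_K\psi=4$ is a *cut of $K$ at level $t$* if there is a Borel set $A\subseteq K\cap\{\psi>-\Lambda\}$ of positive measure such that

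(i) $|T_t\cap K\cap\{\psi>0\}|\leqslant\varepsilon|A|$;

(ii) for every $x\in K$ with $\psi(x)>1$, at least half of the points $z\in A$, in measure, satisfy
$$\kappa\langle\nabla f(p),z-x\rangle\leqslant e(p)\qquad\text{for all }p\in[x,\ x+\kappa(z-x)].\tag{2}$$

Condition (i) says that a cap of $K$ is almost free of $T_t$. Condition (ii) says that, up to the error, $f$ does not increase as one starts to move from the cap towards $A$. It refers to no particular level, and this will allow us to use one cut for all lower levels. We note that for $0\leqslant d\leqslant2$, $\psi(x)>d$, $z\in A$ and $0\leqslant r\leqslant1$,
$$\psi(x+r(z-x))>d-r(d+\Lambda)\geqslant d-\frac{3r}{10\kappa}.\tag{3}$$

LEMMA 3.2. *Let $\psi$ and $A$ be as in Definition 3.1, but with only* (i) *assumed. Suppose that $A\subseteq T_t$ and that $\beta_t(W)\leqslant\varepsilon|A|$, where $W$ is a Borel set containing $x+r(z-x)$ whenever $x\in K\cap\{\psi>1\}$, $z\in A$ and $2\kappa\leqslant r\leqslant1$. Then* (ii) *holds.*

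PROOF: Fix $x\in K$ with $\psi(x)>1$. By (3), the point $b=x+2\kappa(z-x)$ lies in $K\cap\{\psi>0\}$. By (i), the points $z\in A$ for which $b\in T$ have measure at most $|A|/6$.

For any other $z\in A$, let $y=x+r(z-x)$ be the first point of $T$ on the way from $b$ to $z$. Then $r>2\kappa$, $y\in\Sigma\cap W$ and $\langle\nabla f(y),x-z\rangle\geqslant0$. If $\kappa\langle\nabla f(y),x-z\rangle\leqslant e(y)$, then $z\in N(x,W,1/\kappa)$. By Lemma 2.2(a), these $z$ have measure at most $|A|/3$.

For the remaining $z$, which fill at least half of $A$, the point $y$ sees every $p=x+r'(z-x)$ with $0\leqslant r'\leqslant\kappa$, because $r-r'\geqslant\kappa$. Hence $p$ does not see $y$, that is, $(r-r')\langle\nabla f(p),z-x\rangle\leqslant e(p)$. This implies (2). □

LEMMA 3.3. *Let $\psi$ be a cut of $K$, with set $A$. Let $s$ be an admissible level, $0<\delta\leqslant\kappa$, and $Y$ a Borel subset of $T_s\cap K\cap\{\psi>1\}$. Let $G$ be a Borel set containing the segments $[x,x+\delta(z-x)]$ for $x\in Y$, $z\in A$. If $|T_s\cap G|\leqslant\delta^n|A|/4$, then*
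$$|Y|\leqslant2^{n+3}\beta_s(G).$$

PROOF: Fix $x\in Y$. The points $z\in A$ with $x+\delta(z-x)\in T_s$ have measure at most $|A|/4$. So at least a quarter of the points $z\in A$ satisfy both (2) and $x+\delta(z-x)\notin T_s$.

For such $z$, let $p=x+r(z-x)$ be the last point of $T_s$ on the segment $[x,x+\delta(z-x)]$. Then $p\in\Sigma_s\cap G$, and (2) gives
$$0\leqslant\langle\nabla f(p),p-x\rangle=r\langle\nabla f(p),z-x\rangle\leqslant e(p).$$
Since $x=z+(1-r)^{-1}(p-z)$, we have $x\in N_s(z,G,2)$. Fubini's theorem and Lemma 2.2(a) give $|Y||A|/4\leqslant2^{n+1}\beta_s(G)|A|$. □

To find cuts we need neighbourhoods adapted to the boundary of $K$. We use the regions of Macbeath [16], whose relation to caps was developed in [4]. For $x\in K$ and $y\in\operatorname{int}K$, let $q(x,y)$ be the least $\lambda$ such that $\varphi(x)\leqslant\lambda\varphi(y)$ for all affine functions $\varphi$ which are nonnegative on $K$. Clearly $q\geqslant1$ and $q(x,z)\leqslant q(x,y)q(y,z)$. Also $q(x,y')\leqslant q(x,y)$ for interior points $y'\in[x,y]$. For $x\in\operatorname{int}K$ put
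$$B(x)=(K-x)\cap(x-K),\qquad u(x)=|B(x)|,\qquad Q(x)=x+\tfrac12B(x),$$
$$V_\lambda(x)=\{y\in\operatorname{int}K:q(x,y)\leqslant\lambda,\ q(y,x)\leqslant\lambda\}.$$
For $\lambda>1$ the set $V_\lambda(x)$ is a convex body. If $D$ is a convex body with centroid $c$ and $0<\theta<1$, we write $D^\theta=(1-\theta)D+\theta c$. The following facts are standard, and we include the short proofs.

LEMMA 3.4. *Let $x,y\in\operatorname{int}K$.*

(a) *If $q(x,y)\leqslant\lambda$, then $B(x)\subseteq\lambda B(y)$ and $u(x)\leqslant\lambda^nu(y)$. Moreover $|\{z\in K:q(z,y)\leqslant\lambda\}|\leqslant\lambda^nu(y)$, and $Q(x)\subseteq V_2(x)$.*

(b) *If $D\subseteq K$ is a convex body with centroid $c$, then $|D\setminus D^\theta|\leqslant n\theta|D|$. For $z\in D$ and $z'\in D^\theta$ one has $q(z,c)\leqslant n+1$ and $q(z,z')\leqslant(n+1)/\theta$.*

(c) *If $q(x,y)\leqslant\lambda$ and $u(y)\leqslant\mu u(x)$, then $y\in V_{\lambda'}(x)$, where $\lambda'$ depends only on $n,\lambda,\mu$.*

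(d) *One has $\int_K\beta(V_\lambda(z))\,u(z)^{-1}dz\leqslant\lambda^{2n}\beta(K)$.*

PROOF: Let $\varphi$ range over the affine functions which are nonnegative on $K$. A vector $w$ belongs to $B(x)$ if and only if $|\varphi(x+w)-\varphi(x)|\leqslant\varphi(x)$ for all $\varphi$. This gives (a), since $q(z,y)\leqslant\lambda$ implies $z-y\in\lambda B(y)$.

For (b), recall that $c+(c-z)/n\in D$. Hence $\varphi(z)\leqslant(n+1)\varphi(c)$, while $\varphi(z')\geqslant\theta\varphi(c)$. Also $|D^\theta|=(1-\theta)^n|D|$.

For (c), the convex body $D=\{z\in K:q(z,y)\leqslant2\lambda\}$ contains $y$ and $Q(x)$, and $|D|\leqslant(4\lambda)^n\mu|Q(x)|$. If $n\theta(4\lambda)^n\mu<1$, then $Q(x)$ contains a point $z$ of $D^\theta$. Therefore $q(y,x)\leqslant q(y,z)q(z,x)\leqslant2(n+1)/\theta$.

For (d), note that $p\in V_\lambda(z)$ if and only if $z\in V_\lambda(p)$. By (a), the integral of $1/u$ over $V_\lambda(p)$ is at most $\lambda^{2n}$. Now apply Fubini's theorem. □

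PROPOSITION 3.5. *The constant $\Lambda$ can be chosen so that, whenever $K$ has no cut at level $t$,*
$$\min\{|T_t\cap K|,\ |S_t\cap K|\}\leqslant C\beta_t(K).$$

PROOF: For $x\in\operatorname{int}K$ put $\sigma(x)=|S\cap Q(x)|/|Q(x)|$. By Lemma 3.4(a), $u$ and $\sigma$ are continuous. Call $x$ *active* if $\sigma(x)\geqslant1/4$. Put $\lambda_0=2(n+1)^2$, and let $L>1$ be a constant to be chosen in Step 2. Call $x$ *dominated* if there is an active point $x'$ with $q(x,x')\leqslant\lambda_0$ and $u(x')\geqslant Lu(x)$.

*Step 1. The inactive points of $S\cap K$ have measure at most $C\beta(K)$.*

Let $z$ be such a point. For at least half of the vectors $w\in\frac12B(z)$, both $z+w$ and $z-w$ lie in $T$. Since $Q(z)\subseteq V_4(a)$ for $a\in Q(z)$, Lemma 2.2(b) shows that $z\in N(a,V_4(a),1)$ for at least a quarter of the points $a\in Q(z)$. For these points $u(a)\leqslant4^n|Q(z)|$. Hence
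$$\int_K\mathbf 1_{N(a,V_4(a),1)}(z)\,\frac{da}{u(a)}\geqslant4^{-n-1}.$$
Integrate over $z$, and apply Lemmas 2.2(a) and 3.4(d).

*Step 2. For a suitable $L$, the dominated points have measure at most $\frac12|S\cap K|$.*

Let $L$ be so large that $\theta=4(n+1)L^{-1/n}<1$. For $z\in\operatorname{int}K$ put
$$R(z)=\{x\in\operatorname{int}K:q(x,z)\leqslant2\lambda_0,\ u(x)\leqslant2^nu(z)/L\}.$$
The convex body $D=\{x\in K:q(x,z)\leqslant2\lambda_0\}$ contains $z$. By Lemma 3.4(a),(b), every $x\in D^\theta$ satisfies $u(x)\geqslant4^nu(z)/L$. Thus $R(z)\subseteq D\setminus D^\theta$, and $|R(z)|\leqslant n\theta(2\lambda_0)^nu(z)$.

If $x$ is dominated by $x'$, then $x\in R(z)$ for all $z\in Q(x')$. Since $x'$ is active,
$$\int_{S\cap K}\mathbf 1_{R(z)}(x)\,\frac{dz}{u(z)}\geqslant4^{-n-1}.$$
So the dominated points have measure at most $4^{n+1}n\theta(2\lambda_0)^n|S\cap K|$. We fix $L=L(n)$ so that the factor in front of $|S\cap K|$ is at most $1/2$.

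We now set
$$\eta_0=\frac1{2^{n+2}(n+1)^nL},\qquad\Lambda=\frac{8n(n+1)}{\eta_0}.$$
This also fixes $\kappa$ and $\varepsilon$.

Suppose that $z\in\operatorname{int}K$ lies on the boundary of a half-space $H$. Let $\psi_H$ be the affine function with $H=\{\psi_H\geqslant0\}$ and $\max_K\psi_H=4$. Since $4-\psi_H$ is nonnegative on $K$ and equals $4$ at $z$,
$$\psi_H(a)>-4q(a,z)\qquad\text{for all }a\in K.\tag{4}$$

*Step 3. The case $|S\cap K|\geqslant\eta_0|K|$.*

Put $\eta=\min\{\varepsilon,\eta_0/4\}$ and $m=|T\cap K|$. Suppose that $m>0$ and $\beta(K)\leqslant\min\{\varepsilon,\varepsilon_0(\eta)\}m$. With $\theta_0=\eta_0/(2n)$ we have $|S\cap K^{\theta_0}|\geqslant\eta_0|K|/2>\eta m$. Lemma 2.3 gives a point $z\in K^{\theta_0}$ and a half-space $H$ with $z\in\partial H$ and $|T\cap K\cap H|\leqslant\varepsilon m$.

By (4) and Lemma 3.4(b), $\psi_H>-\Lambda$ on $K$. Lemma 3.2, with $A=T\cap K$ and $W=K$, shows that $\psi_H$ is a cut. As there is no cut, we conclude that $|T\cap K|\leqslant C\beta(K)$.

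*Step 4. The case $|S\cap K|<\eta_0|K|$.*

We shall find constants $M,\varepsilon_1>0$, depending only on $n$, such that every active point $x$ which is not dominated satisfies
$$\beta(V_M(x))>\varepsilon_1u(x).\tag{5}$$
By Lemma 3.4(d), these points then have measure at most $C\beta(K)$. Together with Steps 1 and 2 this gives $|S\cap K|\leqslant C\beta(K)+\frac12|S\cap K|$, which finishes the proof.

By Lemma 3.4(c) there is $\lambda_1=\lambda_1(n)$ such that
$$q(x,x')\leqslant\lambda_0\ \text{ and }\ u(x')\leqslant2^nLu(x)\quad\text{imply}\quad x'\in V_{\lambda_1}(x).\tag{6}$$
Define successively
$$c_1=\frac1{4(2n+2)^n},\qquad\theta_1=\frac{\varepsilon c_1}{2n((n+1)\lambda_1)^n},\qquad M=\max\Big\{(n+1)\lambda_1,\frac{\lambda_0}{\theta_1},\frac{\lambda_1}\kappa\Big\},$$
$$\eta_1=\frac{\varepsilon c_1}{2M^n},\qquad\varepsilon_1=c_1\min\{\varepsilon,\varepsilon_0(\eta_1)\}.$$
Let $x$ be active and not dominated, put $U=V_M(x)$, and suppose that (5) fails. We shall construct a cut.

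Let $c$ be the centroid of $K$. Since $|K|\leqslant(n+1)^nu(c)$ and $2^{-n-2}u(x)\leqslant|S\cap K|<\eta_0|K|$, we have $Lu(x)<u(c)$. All points $y\in[x,c]$ satisfy $q(x,y)\leqslant n+1$. The first of them at which $u=Lu(x)$ is inactive, because $x$ is not dominated. By continuity there is $y\in[x,c]$ with
$$\sigma(y)=\tfrac14,\qquad u(y)\leqslant Lu(x).$$
By (6), $Q(y)\subseteq V_{2\lambda_1}(x)\subseteq U$. Since $u(y)\geqslant(n+1)^{-n}u(x)$, both $S\cap Q(y)$ and $A=T\cap Q(y)$ have measure at least $c_1u(x)$.

We have $c_1u(x)\leqslant|T\cap U|\leqslant M^nu(x)$, so Lemma 2.3 applies to $U$ with $\eta=\eta_1$. It gives a point $z\in Q(y)$ and a half-space $H$ with $z\in\partial H$ and
$$|T\cap U\cap H|\leqslant\tfrac12\varepsilon c_1u(x).\tag{7}$$
Let $D=K\cap H$, with centroid $c'$. We have $q(x,z)\leqslant2(n+1)$, so $q(x,x')\leqslant\lambda_0$ for all $x'\in[z,c']$. Also $u(z)\leqslant2^nLu(x)$.

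We claim that $u(c')\leqslant2^nLu(x)$. Otherwise some $x'\in[z,c']$ has $u(x')=2^nLu(x)$. Then $Q(x')\subseteq U$ by (6), and $|Q(x')|\geqslant u(x)$. The set $Q(x')$ is symmetric about $x'\in H$, so at least half of it lies in $H$. By (7), $x'$ is active. Then $x$ is dominated, which is a contradiction.

By the claim and (6), $c'\in V_{\lambda_1}(x)$. Lemma 3.4(b) now gives
$$q(p,x)\leqslant(n+1)\lambda_1\quad(p\in D),\qquad q(x,p)\leqslant\lambda_0/\theta_1\quad(p\in D^{\theta_1}).$$
Thus $D^{\theta_1}\subseteq U$ and $|D\setminus D^{\theta_1}|\leqslant n\theta_1((n+1)\lambda_1)^nu(x)=\frac12\varepsilon c_1u(x)$. Together with (7), this shows that $|T\cap D|\leqslant\varepsilon|A|$. So $\psi_H$ satisfies condition (i). By (4), $\psi_H>-16\geqslant-\Lambda$ on $A$.

Finally, let $p=(1-r)b+ra$ with $b\in D$, $a\in A$ and $2\kappa\leqslant r\leqslant1$. For every affine $\varphi\geqslant0$ on $K$,
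$$\frac\kappa{\lambda_1}\varphi(x)\leqslant2\kappa\varphi(a)\leqslant\varphi(p)\leqslant(n+1)\lambda_1\varphi(x).$$
Hence $p\in U$. Since $\beta(U)\leqslant\varepsilon|A|$, Lemma 3.2 with $W=U$ shows that $\psi_H$ is a cut. This contradiction proves (5). □

## 4. LEVEL SETS

We shall twice remove caps of positive volume from a convex set for as long as a certain rule allows. The removal is continued transfinitely, with intersections taken at limit stages. The caps are disjoint, so the process stops after countably many steps and leaves a compact convex set, possibly empty.

We begin with a single level. The iteration in the proof is of the type introduced by De Giorgi [6].

PROPOSITION 4.1. *For every admissible level $t$ there is a compact convex set $P_t\subseteq X$, possibly empty, with $|T_t\,\triangle\,P_t|\leqslant C\beta_t(X)$.*

PROOF: Start with $K=X$. Remove from $K$ any cap $G=K\cap\{\psi>0\}$, with $\psi$ affine, for which $|G|>0$ and $|T\cap G|\leqslant2^{2n+3}\beta(G)$. The final set $K$ satisfies $|T\setminus K|\leqslant2^{2n+3}\beta(X)$, and each of its caps of positive volume satisfies
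$$|T\cap G|>2^{2n+3}\beta(G).\tag{8}$$
If $|K|=0$, take $P_t=\emptyset$. Otherwise we show that $K$ has no cut at level $t$.

Suppose that $\psi$ is a cut, with set $A$. Put
$$d_k=2-2^{-k},\qquad\delta_k=2^{-k}\kappa,\qquad G_k=K\cap\{\psi>d_k\},\qquad m_k=|T\cap G_k|.$$
By (i), $m_0\leqslant\delta_0^n|A|/4$. Assume that $m_k\leqslant\delta_k^n|A|/4$. By (3), $G_k$ contains the segments $[x,x+\delta_k(z-x)]$ for $x\in G_{k+1}$ and $z\in A$. Lemma 3.3 and (8) give
$$m_{k+1}\leqslant2^{n+3}\beta(G_k)\leqslant2^{-n}m_k\leqslant\delta_{k+1}^n|A|/4.$$
Hence $m_k\to0$. The cap $K\cap\{\psi>2\}$ therefore meets $T$ in a null set. It has positive volume, so this contradicts (8).

By Proposition 3.5, either $|S\cap K|\leqslant C\beta(X)$ or $|T\cap K|\leqslant C\beta(X)$. Take $P_t=K$ in the first case and $P_t=\emptyset$ in the second. □

The sets $P_t$ need not increase with $t$. The next theorem corrects this at every level at once, with a constant independent of the number of levels.

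THEOREM 4.2. *Let $t_1<\dots<t_m$ be admissible levels. There are compact convex sets $D_1\subseteq\dots\subseteq D_m\subseteq X$, possibly empty, such that*
$$|T_{t_j}\,\triangle\,D_j|\leqslant C\beta_{t_j}(X)\qquad\text{for }j=1,\dots,m.$$

PROOF: Write $T_j,S_j$ for $T_{t_j},S_{t_j}$, and put $b_j=\beta_{t_j}(X)$. Start with $K=X$ and treat the levels in decreasing order. At stage $j$, as long as $K$ is a convex body and has a cut $\psi$ at level $t_j$, replace $K$ by $K\cap\{\psi\leqslant3\}$. Let $K_j$ be the set left at the end of this stage. Then $K_1\subseteq\dots\subseteq K_m$, and Proposition 3.5 gives
$$\min\{|T_j\cap K_j|,\ |S_j\cap K_j|\}\leqslant Cb_j.\tag{9}$$

We claim that
$$|T_j\setminus K_j|\leqslant Cb_j.\tag{10}$$
Fix $j$ and put $s=t_j$. We go through the cuts made in stages $m,\dots,j$ in their order, and carry along an auxiliary convex set $P$. Initially $P$ is the set $P_s$ of Proposition 4.1. Call a cut $\psi$ *effective* if the current set $P$ contains a point where $\psi>3$. At an effective cut replace $P$ by $P\cap\{\psi\leqslant1\}$, and at other cuts leave $P$ unchanged. At limit stages take intersections. Then $P\subseteq K$ at all times.

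Consider an effective cut $\psi$, made at a level $t\geqslant s$, with set $A$. Let $K$ and $P$ be the sets just before it, and put $Y=P\cap\{\psi>2\}$. The homothety of ratio $1/2$ centred at a point of $P$ where $\psi>3$ maps $P\cap\{\psi>1\}$ into $Y$. So the volume lost by $P$ is at most $2^n|Y|$. Define
$$G=K\cap\{\psi>\tfrac32\}\cap\bigcap_{\psi'}\{\psi'\leqslant\tfrac32\},$$
where $\psi'$ runs over the earlier effective cuts. The sets $G$ belonging to different effective cuts are disjoint.

Let $x\in Y$, $z\in A$ and $p\in[x,x+\kappa(z-x)]$. By (3), $\psi(p)>3/2$. For an earlier effective cut $\psi'$ we have $\psi'(x)\leqslant1$, because $x\in P$, and $\psi'(z)\leqslant3$, because $z\in K$. Hence $\psi'(p)\leqslant1+2\kappa\leqslant3/2$. Thus $p\in G$.

Since $T_s\subseteq T_t$, condition (i) gives $|T_s\cap G|\leqslant\kappa^n|A|/4$. Lemma 3.3, applied to $Y\cap T_s$ with $\delta=\kappa$, yields
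$$|Y|\leqslant2^{n+3}\beta_s(G)+|Y\setminus T_s|.$$
The sets $Y$ belonging to different effective cuts are disjoint subsets of $P_s$. Summing over these cuts, we obtain
$$|P_s\setminus K_j|\leqslant2^n\big(2^{n+3}b_j+|P_s\setminus T_s|\big).$$
Now (10) follows from Proposition 4.1.

Call $j$ *full* if $|S_j\cap K_j|\leqslant|T_j\cap K_j|$. If $j$ is full, then $|K_j|\leqslant2|T_j|$, and $|T_j\,\triangle\,K_j|\leqslant Cb_j$ by (9) and (10). If $j$ is not full, the same two inequalities give $|T_j|\leqslant Cb_j$.

Let $D_j=K_i$, where $i$ is the largest full index not exceeding $j$, and let $D_j=\emptyset$ if there is none. These sets are nested. The required estimate holds when $j$ is full. When $j$ is not full, $|D_j|\leqslant2|T_j|$, so $|T_j\,\triangle\,D_j|\leqslant3|T_j|\leqslant Cb_j$. □

The case of one level has a purely geometric form.

COROLLARY 4.3. *Let $T\subset\mathbb R^n$ be a compact domain with smooth boundary. If its outer unit normal is quasimonotone on $\partial T$ with a Borel error $\omega$, then there is a convex set $D$ with*
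$$|T\,\triangle\,D|\leqslant C\int_{\partial T}\omega\,d\mathcal H^{n-1}.$$

PROOF: We may assume that the integral is finite. Write $T=\{f\leqslant0\}$, where $f$ is smooth and $0$ is a regular value, and let $X$ be a ball containing $T$. Put $e=\omega\|\nabla f\|$ on $\partial T$ and $e=\|\nabla f\|\operatorname{diam}X$ elsewhere. Points off $\partial T$ see no point of $X$, so Proposition 4.1 applies at level $0$. □

## 5. DISTANCE TO THE QUASICONVEX FUNCTIONS

In this section $\Omega$ is a bounded open convex subset of $\mathbb R^n$, $n\geqslant1$. We write
$$d(f)=\inf\Big\{\int_\Omega|f-g|\ :\ g\text{ is bounded, lower semicontinuous and quasiconvex on }\Omega\Big\}.$$

THEOREM 5.1. *Let $f\in W^{1,1}(\Omega)$ and let $e\in L^1(\Omega)$ be nonnegative. If $\nabla f$ is quasimonotone with error $e$ outside a null set, then*
$$d(f)\leqslant C\int_\Omega e,$$
*where $C$ depends only on $n$.*

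PROOF: The case $n=1$ follows from the case $n=2$: add a dummy variable in $(0,1)$ and restrict $g$ to a suitable line. So let $n\geqslant2$ and $X=\overline\Omega$.

Assume first that $f$ and $e$ satisfy the assumptions of Section 2. Adding a constant, we may suppose that $0<f<mh$ on $X$, where $h>0$ is small and $m$ is an integer. By Sard's theorem and the coarea formula [9], almost every level is admissible and
$$\int_{\mathbb R}\beta_t(X)\,dt\leqslant\int_Xe.$$
Choose admissible levels $t_j\in((j-1)h,jh)$ with $h\beta_{t_j}(X)\leqslant\int_{(j-1)h}^{jh}\beta_t(X)\,dt$. Let $D_j$ be the sets of Theorem 4.2, and put
$$g=h\sum_{j=1}^m\mathbf 1_{X\setminus D_j},\qquad f_h=h\sum_{j=1}^m\mathbf 1_{X\setminus T_{t_j}}.$$
Each nonempty sublevel set of $g$ is $X$ or one of the $D_j$, so $g$ is lower semicontinuous and quasiconvex. Since $|f-f_h|\leqslant h$,
$$\int_\Omega|f-g|\leqslant h|\Omega|+h\sum_{j=1}^m|T_{t_j}\,\triangle\,D_j|\leqslant h|\Omega|+C\int_\Omega e.$$
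Let $h$ tend to zero.

In the general case, choose a Borel null set $Z\subset X$ which contains $\partial\Omega$ and the exceptional set, and outside which $\nabla f$ and $e$ are Borel and finite. Take $f_k\in C^\infty(\mathbb R^n)$ converging to $f$ in $W^{1,1}(\Omega)$. Define
$$e_k=\begin{cases}e+\|\nabla f_k-\nabla f\|\operatorname{diam}\Omega&\text{on }X\setminus Z,\\ \|\nabla f_k\|\operatorname{diam}\Omega&\text{on }Z.\end{cases}$$
If $y$ sees $x$ for the pair $(\nabla f_k,e_k)$, then $y\notin Z$ and $\langle\nabla f(y),x-y\rangle>e(y)$. Hence $\nabla f_k$ is quasimonotone on $X$ with error $e_k$. By the first part, $d(f_k)\leqslant C\int_\Omega e_k$, and it remains to let $k\to\infty$. □

When $e=0$, the theorem shows that $f$ agrees almost everywhere with a quasiconvex function, namely the upper limit of an almost everywhere convergent minimising sequence. This is the almost everywhere form, for Sobolev functions, of the harder implication in Luc's theorem.

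COROLLARY 5.2. *Let $f\in W^{1,1}(\Omega)$, and let $F$ be any quasimonotone set valued map on $\Omega$. If $r\in L^1(\Omega)$ and $\operatorname{dist}(\nabla f(x),F(x))\leqslant r(x)$ almost everywhere, then*
$$d(f)\leqslant C\operatorname{diam}\Omega\int_\Omega r.$$

PROOF: For every $\delta>0$, the gradient is quasimonotone with error $(r+\delta)\operatorname{diam}\Omega$ outside a null set. Apply Theorem 5.1 and let $\delta\to0$. □

One may replace $F(x)$ by the cone it generates, since this preserves quasimonotonicity. No continuity, maximality or cyclic condition is imposed on $F$, and $F$ may vanish.

COROLLARY 5.3. *Let $f$ be Lipschitz on $\Omega$ with constant $\ell$ and Clarke subdifferential $\partial f$. Let $Z\subseteq\Omega$ be measurable and $\delta\geqslant0$. Suppose that*
$$\min\{\langle x^*,y-x\rangle,\langle y^*,x-y\rangle\}\leqslant\delta$$
*for all $x,y\in\Omega\setminus Z$, $x^*\in\partial f(x)$ and $y^*\in\partial f(y)$. Then*
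$$d(f)\leqslant C\big(\delta|\Omega|+\ell|Z|\operatorname{diam}\Omega\big).$$

PROOF: We have $\nabla f(x)\in\partial f(x)$ almost everywhere [5]. Take $e=\delta$ outside $Z$ and $e=\ell\operatorname{diam}\Omega$ on $Z$. □

We close with three examples.

The first shows that the linear rate is attained, and that the norm on the left cannot be improved to $L^p$ for any $p>1$, in contrast with the Sobolev–Poincaré inequality. Let $\Omega=(-1,1)^n$ with $n\geqslant2$, and let $0<\delta<1/2$. Let $\chi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,-1]$ and to $1$ on $[1,\infty)$. Put
$$f(x)=\chi\big(10(x_2-\delta x_1^2)/\delta\big).$$
The map $F=(0,\partial_2f,0,\dots,0)$ is quasimonotone, and $\int_\Omega\|\nabla f-F\|\leqslant2^n\delta$. If $|x_1|<1/8$ and $\delta/8<x_2<\delta/4$, then $f(x)=1$, while $f$ vanishes at the two points $x\pm(3/4,0,\dots,0)$. A quasiconvex function $g$ differs from $f$ by at least $1/2$ at one of these three points. Hence $\|f-g\|_{L^p}\geqslant c\,\delta^{1/p}$, with $c>0$ independent of $\delta$ and $g$.

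The second shows that a bounded error does not give a uniform estimate. On $(-1,1)$ take $f(x)=-\log(|x|+\delta)$. Only points $x<0<y$ can see each other, and for such points
$$\min\Big\{\frac{|x|+y}{|x|+\delta},\ \frac{|x|+y}{y+\delta}\Big\}\leqslant2.$$
So $f'$ is quasimonotone with error $2$ away from the origin. Yet the uniform distance from $f$ to the quasiconvex functions is at least $\frac12\log\frac1{2\delta}$. We do not know whether, for $1<p<\infty$, the hypothesis of Theorem 5.1 gives an estimate with $L^p$ norms on both sides.

The third shows that Corollary 5.2 cannot be reached by first integrating along lines. For smooth data, its hypothesis implies
$$f(z)\leqslant\max\{f(x),f(y)\}+\int_{[x,y]}r\,d\mathcal H^1\qquad\text{for all }z\in[x,y].\tag{11}$$
But (11) alone gives no bound for $d(f)$ which tends to zero with $\int r$. Let $n\geqslant2$, let $\Omega$ be the ball of radius $5$ about the origin, and fix $a$ with $\|a\|=3$. Write $O_\delta$ for the ball of radius $\delta$ about $a$, and for small $\delta$ put
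$$f(x)=\min\{\|x\|,1\}-\delta^{-n}\max\{1-\|x-a\|/\delta,\ 0\},\qquad r=\delta^{-1}\mathbf 1_{O_{2\delta}}.$$
If both or neither of $x,y$ lie in $O_\delta$, then (11) holds without the integral. If $x\in O_\delta$ and $y\notin O_\delta$, then either $f(y)=1$, or $f(y)\geqslant0$ and the integral is at least $1$. Since $f\leqslant1$, inequality (11) holds in all cases. Moreover $\int_\Omega r\to0$ as $\delta\to0$.

Now let $g$ be quasiconvex. If $g\geqslant0$ on $O_\delta$, then $\int_\Omega|f-g|$ is bounded below by a positive constant independent of $\delta$. Otherwise $g(a')<0$ for some $a'\in O_\delta$. For $\|x\|<1/4$ and $z=(x+a')/2$ we then have $f(x)<1/4$, $f(z)=1$ and $g(z)\leqslant\max\{g(x),0\}$. Therefore
$$|f(x)-g(x)|+|f(z)-g(z)|\geqslant3/4.$$
Integrating over $x$, we again obtain a positive lower bound independent of $\delta$. Thus $d(f)$ stays away from zero.

## REFERENCES

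[1] M.H. Alizadeh, M. Bianchi and R. Pini, 'On e-monotonicity and maximality of operators in Banach spaces', *J. Global Optim.* (2024), doi:10.1007/s10898-024-01435-8.

[2] D. Aussel, J.-N. Corvellec and M. Lassonde, 'Subdifferential characterization of quasiconvexity and convexity', *J. Convex Anal.* **1** (1994), 195–201.

[3] M. Balko, V. Jelínek, P. Valtr and B. Walczak, 'On the Beer index of convexity and its variants', *Discrete Comput. Geom.* **57** (2017), 179–214.

[4] I. Bárány and D.G. Larman, 'Convex bodies, economic cap coverings, random polytopes', *Mathematika* **35** (1988), 274–291.

[5] F.H. Clarke, *Optimization and nonsmooth analysis* (Wiley, New York, 1983).

[6] E. De Giorgi, 'Sulla differenziabilità e l'analiticità delle estremali degli integrali multipli regolari', *Mem. Accad. Sci. Torino Cl. Sci. Fis. Mat. Nat.* **3** (1957), 25–43.

[7] L. De Pascale and P. Pegon, 'The quasi-convex Rockafellar theorem', arXiv:2610.20542 (2026).

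[8] R. Ellaia and A. Hassouni, 'Characterizations of nonsmooth functions through their generalized gradients', *Optimization* **22** (1991), 401–416.

[9] L.C. Evans and R.F. Gariepy, *Measure theory and fine properties of functions* (CRC Press, Boca Raton, 1992).

[10] R. Ferreira Pinto Jr., 'Directed Poincaré inequalities and $L^1$ monotonicity testing of Lipschitz functions', arXiv:2307.02193 (2023).

[11] G. Friesecke, R.D. James and S. Müller, 'A theorem on geometric rigidity and the derivation of nonlinear plate theory from three-dimensional elasticity', *Comm. Pure Appl. Math.* **55** (2002), 1461–1506.

[12] D.H. Hyers and S.M. Ulam, 'Approximately convex functions', *Proc. Amer. Math. Soc.* **3** (1952), 821–828.

[13] A. Jofré, D.T. Luc and M. Théra, 'ε-subdifferential and ε-monotonicity', *Nonlinear Anal.* **33** (1998), 71–90.

[14] S. Karamardian and S. Schaible, 'Seven kinds of monotone maps', *J. Optim. Theory Appl.* **66** (1990), 37–46.

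[15] D.T. Luc, 'Characterisations of quasiconvex functions', *Bull. Austral. Math. Soc.* **48** (1993), 393–406.

[16] A.M. Macbeath, 'A theorem on non-homogeneous lattices', *Ann. of Math.* **56** (1952), 269–293.

[17] Zs. Páles, 'On approximately convex functions', *Proc. Amer. Math. Soc.* **131** (2003), 243–252.
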